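\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}

\spnewtheorem{open}{Open Problem}{\bfseries}{\itshape}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\prop}{\mathcal{P}}
\newcommand{\GF}{\Box\Diamond}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\Red}{\mathrm{Red}}
\newcommand{\mC}{\mathrm{mC}}
\newcommand{\gC}{\mathrm{C}}
\newcommand{\code}[1]{\texttt{#1}}

\begin{document}

\title{The Size of Sampling-Based Reductions in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Size of Sampling-Based Reductions}
\institute{}
\maketitle

\begin{abstract}
To learn a policy for a temporal specification, one usually takes the product of the unknown Markov Decision Process (MDP) with a B\"uchi automaton and then turns acceptance into rewards. The sampling-based reductions of Alur, Bansal, Bastani and Jothimurugan are more general than such products. They may toss coins, depend on the state space, reinterpret the learnt policy and, optionally, reset the simulator. We ask how small this freedom allows the new MDP to be. For a prefix-independent $\omega$-regular specification that some absorbing state violates, we show that the size of the smallest value preserving reduction to a B\"uchi task is polynomially equivalent to the \emph{monotone} circuit complexity of deciding almost-sure satisfaction. With resets, it is polynomially equivalent to the \emph{general} circuit complexity of the same problem. Without prefix independence, this remains true up to the number of residual languages. As a consequence, deterministic Streett automata have polynomial-size reductions to single-agent B\"uchi tasks, whereas earlier constructions are exponential or produce two-player games. We also prove that coins and resets each yield exponential savings.
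\end{abstract}

\section{Introduction}

In reinforcement learning (RL) from logical specifications, the environment is an MDP that can be sampled but whose transition probabilities are unknown, and the goal is to maximize the probability of a temporal property. The usual approach has two steps. The first attaches a suitable B\"uchi automaton to the simulator, so that the goal becomes to visit accepting states infinitely often. The second replaces this goal by rewards~\cite{hahn2019,bozkurt2020}. The second step hardly changes the size of the MDP, but the first can be very costly. For example, consider a robot that must serve infinitely often each of $k$ stations that calls it infinitely often. This is a Streett condition, and B\"uchi automata for it need $2^{\Omega(k)}$ states~\cite{safra1989}.

Alur, Bansal, Bastani and Jothimurugan~\cite{alur2022} introduced \emph{sampling-based reductions} to describe such transformations. A reduction builds a new MDP on top of the simulator of the old one, and supplies a map that takes policies of the new MDP back to the old one. This definition allows much more than the reductions from LTL that it was used to describe. Those are automaton products, in which randomness serves only to jump to a sink. A general reduction may toss coins at any time, may depend on the state space, and may return a policy that behaves quite differently from the learnt one. In a variant that~\cite{alur2022} sets aside for simplicity, it may also reset the simulator.

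In this paper, we ask whether this freedom can replace memory: \emph{what is the size of the smallest reduction for a given specification?} It is not clear that the freedom helps at all. For instance, one could try to monitor a single, randomly chosen station. But the learner observes the whole state of the new MDP, so it sees which station is monitored and can neglect the others.

We answer the question in terms of Boolean circuits. The \emph{winning function} of a specification receives the successor sets of some of the state-action pairs, and says whether these pairs suffice to satisfy the specification almost surely. Our main result (Theorem~\ref{thm:main}) is that, up to polynomials, the smallest value preserving reduction to a B\"uchi task is as large as the smallest monotone circuit for this function. Allowing resets corresponds to allowing negation gates. The reductions that we construct do not monitor the specification. They make the learner prove, over and over, that the specification could be satisfied, and they extract a policy from this proof.

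The characterization turns algorithms into reductions, and circuit lower bounds into lower bounds on reductions. Table~\ref{tab:summary} lists the consequences.

\begin{table}
\centering
\caption{Worst-case size of value preserving reductions to B\"uchi tasks. ``Exponential'' means at least $2^{m^{\Omega(1)}}$ for inputs of size $m$. These lower bounds are unconditional.}
\label{tab:summary}
\small
\begin{tabular}{@{}l@{\quad}l@{\quad}l@{\quad}l@{}}
\toprule
Specification & Coin-free & Coins & Coins and resets\\
\midrule
Streett & exponential & polynomial & polynomial\\
Recurrence, given by a circuit & exponential & exponential & polynomial\\
Fairness formula & exponential & exponential & polynomial iff\\
 & & & $\mathrm{NP}\subseteq\mathrm{P/poly}$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:win} defines winning functions and states the characterization. We prove its two directions in Sections~\ref{sec:upper} and~\ref{sec:lower}, and derive Table~\ref{tab:summary} in Section~\ref{sec:apps}.

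\subsection*{Related Work}

The automata used in the first step above are the good-for-MDPs automata of~\cite{hahn2020}. Their size is studied in~\cite{schewe2023,weinhuber2025}. Bounds on automata do not apply to reductions that depend on the state space. Le et al.~\cite{le2024} use such dependence to translate $\omega$-regular specifications to limit-average reward machines that store the set of transitions seen so far. Our lower bound also covers translations of this kind (Remark~\ref{rem:avg}).

The closest work is that of Hahn et al.~\cite{hahn2022}. They avoid the exponential cost of Streett conditions by using alternating automata, so the learner has to solve a two-player stochastic game. Their game is much smaller than our MDP, but we need no adversary. Polynomial-size probabilistic B\"uchi automata for Streett conditions are also known~\cite{baier2012}. There the input word is independent of the coins, whereas a learner sees the coins and steers the word.

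We use several known ideas. Evaluating a circuit by choice at OR gates and chance at AND gates underlies the P-hardness of solving MDPs~\cite{papadimitriou1987} and is standard for space-bounded proof systems with public coins~\cite{condon1989}. The link between unknown inputs and monotonicity is familiar from hazard-free circuits~\cite{ikenmeyer2019}. Lemma~\ref{lem:circuits} is a circuit version of the usual end-component algorithms~\cite{dealfaro1997,baier2008}. The circuit lower bounds in Section~\ref{sec:apps} are those of~\cite{alon1987,tardos1988,raz1999}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Markov Decision Process.}
Let $\prop$ be a finite set of propositions and $\Sigma=2^{\prop}$. A \emph{frame} $\Theta=(S,A,L)$ consists of finite sets of states and actions and a labeling $L:S\to\Sigma$. An MDP $\M=(S,A,s_0,P,L)$ adds an initial state $s_0$ and transition probabilities $P(s,a,s')$. A policy assigns a distribution over actions to each finite run $s_0a_0\ldots s_j$. It is \emph{positional} if this distribution depends only on $s_j$. We call the elements of $E=S\times A\times S$ \emph{transitions}. The \emph{row} $(s,a)$ is the set of all transitions of the form $(s,a,s')$.

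\paragraph{Specifications.}
A specification is an $\omega$-regular language $\phi\subseteq\Sigma^\omega$. We write $J^{\M}_\phi(\pi)$ for the probability that $L(s_0)L(s_1)\ldots\in\phi$ under $\pi$, and $\J^*(\M,\phi)=\sup_\pi J^{\M}_\phi(\pi)$. The \emph{residuals} of $\phi$ are the languages $u^{-1}\phi=\{w\mid uw\in\phi\}$ for $u\in\Sigma^*$. There are finitely many, and we denote their number by $r$. If $r=1$, then $\phi$ is \emph{prefix independent}. The following specifications are prefix independent, where $\GF$ means ``infinitely often''.
\begin{itemize}
\item \emph{Streett.} $\bigwedge_{i=1}^k(\GF R_i\to\GF B_i)$, given by $k\geq1$ pairs of sets $R_i,B_i\subseteq\Sigma$. A \emph{B\"uchi} specification $\GF B$ is the case of a single pair $(\Sigma,B)$.
\item \emph{Recurrence.} $\phi_g=g(\GF b_1,\ldots,\GF b_k)$, where $b_i\in\prop$ and $g$ is a non-constant monotone Boolean function.
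\item \emph{Fairness formulas.} Boolean formulas over the atoms $\GF b$ with $b\in\prop$.
\end{itemize}
We identify a set of letters with the set of states that carry them. A letter $\ell$ is \emph{dead} for $\phi$ if no word of $\phi$ ends in $\ell^\omega$. Every specification acquires a dead letter when it is conjoined with a requirement such as ``never crash''.

\paragraph{Reductions.}
We recall the step-wise sampling-based reductions of~\cite{alur2022}. Since we measure size, we describe their output on one fixed input.

\begin{definition}\label{def:red}
A reduction for $(\Theta,s_0,\phi)$ consists of a frame $(\bar S,\bar A,\bar L)$, an initial state $\bar s_0$, a specification $\phi'$, a map $f$ from policies over $(\bar S,\bar A)$ to policies over $(S,A)$, a map $\beta:\bar S\to S$ with $\beta(\bar s_0)=s_0$, distributions $\alpha(\bar s,\bar a)$ over $A$, and numbers $q_1(\bar s,\bar a,\bar s'),\,q_2(\bar s,\bar a,a,\bar s')\in[0,1]$. We require that $q_1(\bar s,\bar a,\bar s')=0$ unless $\beta(\bar s')=\beta(\bar s)$, and that for all $\bar s,\bar a,a,s'$,
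\begin{equation}\label{eq:norm}
\sum_{\bar s'\in\beta^{-1}(s')}q_2(\bar s,\bar a,a,\bar s')=1-\sum_{\bar s'\in\bar S}q_1(\bar s,\bar a,\bar s').
\end{equation}
For each $P$, the reduction defines the MDP $\bar\M$ with transition probabilities
\begin{equation}\label{eq:prob}
\bar P(\bar s,\bar a,\bar s')=q_1(\bar s,\bar a,\bar s')+\sum_{a\in A}\alpha(\bar s,\bar a)(a)\,q_2(\bar s,\bar a,a,\bar s')\,P(\beta(\bar s),a,\beta(\bar s')).
\end{equation}
\end{definition}

No component of a reduction depends on $P$. The state $\beta(\bar s)$ is the current state of the simulator. The numbers $q_1$ describe \emph{silent} moves, which take no sample, and $q_2$ describes the update after a sample. In a reduction \emph{with resets}, $q_1(\bar s,\bar a,\bar s')$ may also be positive when $\beta(\bar s')=s_0$. Reductions have no resets unless we say so. A reduction is \emph{coin-free} if $\alpha$, $q_1$ and $q_2$ take only the values $0$ and $1$. The \emph{size} of a reduction is $|\bar S||\bar A|$.

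A reduction is \emph{value preserving} if $\J^*(\bar\M,\phi')=\J^*(\M,\phi)$ for all $P$. A \emph{B\"uchi reduction} is a value preserving reduction in which $\phi'$ is a B\"uchi specification. For example, the product with a good-for-MDPs B\"uchi automaton is a coin-free B\"uchi reduction. As in~\cite{alur2022}, a reduction is \emph{robust} if for all $P$ and $\varepsilon>0$ there is an $\varepsilon'>0$ such that $f$ maps $\varepsilon'$-optimal policies to $\varepsilon$-optimal ones. In particular, $f$ then maps optimal policies to optimal policies.

\paragraph{Circuits.}
Circuits are built from inputs, constants, binary AND and OR gates, and NOT gates. Their size is the number of nodes. A circuit is \emph{monotone} if it has no NOT gates.

\section{Winning Functions}\label{sec:win}

\subsection{Partial Graphs}

A \emph{partial graph} is a set $G\subseteq E$. A row is \emph{known} in $G$ if it meets $G$. We say that $G$ is \emph{part of} $\M$ if, in every known row, $G$ contains exactly the transitions of positive probability. An \emph{end component} is a nonempty partial graph that is strongly connected on the states occurring in it.

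A \emph{position} is a pair $t=(s,\psi)$ of a state and a residual of $\phi$. The position of a finite run $s_0a_0\ldots s_j$ is $(s_j,u^{-1}\phi)$, where $u=L(s_0)\ldots L(s_{j-1})$. When $r=1$ we identify positions with states. A policy \emph{wins $G$ from $(s,\psi)$} if, started in $s$, it almost surely uses only known rows and produces a word of $\psi$.

\begin{lemma}\label{lem:standard}
\begin{enumerate}
\item[(i)] If some policy wins $G$ from $t$ in one MDP of which $G$ is part, then a policy $\sigma_{G,t}$, computable from $G$ and $t$, does so in all such MDPs. We set $W_t(G)=1$ in this case and $W_t(G)=0$ otherwise.
\item[(ii)] Call $t=(s,\psi)$ \emph{good} in $\M$ if $s$ occurs in an end component $H$ that is part of $\M$ and has $W_t(H)=1$. Some policy reaches a good position with probability $\J^*(\M,\phi)$. In particular, optimal policies exist.
\item[(iii)] Under any policy, the transitions taken infinitely often almost surely form an end component that is part of $\M$.
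\end{enumerate}
\end{lemma}

\begin{proof}
These are standard facts~\cite{dealfaro1997}, \cite[Chapter~10]{baier2008}, and (iii) is the end-component theorem. Consider the product with a deterministic Rabin automaton for $\phi$. The optimal value is the maximum probability of reaching an accepting end component of the product, and this maximum is attained. Whether it equals $1$, and a policy that witnesses this, are determined by the transition graph. Redirecting unknown rows to a rejecting sink gives (i). An accepting end component of the product projects to an end component $H$ that is part of $\M$, and playing its actions uniformly at random wins $H$ from the corresponding positions. This gives (ii).\qed
\end{proof}

We call $W_t$ a \emph{winning function}. Circuits receive $G$ through the encoding $\enc(G)$, which has two bits for each transition $e$:
\[
x_e=[e\in G],\qquad z_e=[e\notin G\text{ and the row of $e$ is known}].
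\]
Both bits are $0$ in unknown rows. A circuit \emph{computes} $W_t$ if it outputs $W_t(G)$ on $\enc(G)$ for every $G$. If $\enc(G)\leq\enc(G')$, then $G'$ arises from $G$ by making more rows known, so $W_t(G)\leq W_t(G')$. Hence some monotone circuit computes $W_t$.

\subsection{The Characterization}

Consider all frames with at most $n$ states and at most $n$ actions. Let $\Red_\phi(n)$ be the least $N$ such that each of them, with any initial state, has a B\"uchi reduction for $\phi$ of size at most $N$. Define $\Red^{\code{reset}}_\phi(n)$ in the same way with resets. Let $\mC_\phi(n)$ be the least $c$ such that all winning functions of these frames have monotone circuits of size at most $c$. Define $\gC_\phi(n)$ in the same way with general circuits.

\begin{theorem}\label{thm:main}
Let $\phi$ be an $\omega$-regular specification with $r$ residuals and a dead letter. Then, with absolute implied constants,
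\begin{align*}
\Red_\phi(n)&=O\big(rn^3(\mC_\phi(n)+n^3)\big),\\
\mC_\phi(n)&=O\big((\Red_\phi(n+r)+n+r)^4\big).
\end{align*}
The same bounds hold with $\Red^{\code{\upshape reset}}_\phi$ and $\gC_\phi$ in place of $\Red_\phi$ and $\mC_\phi$. All four bounds remain true if reductions are required to be robust.
\end{theorem}

The theorem follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} below, and we prove it in Section~\ref{sec:lower}. The dead letter is needed only for the second bound.

\subsection{Streett and Recurrence Specifications}

The next lemma has two uses. Applied to $\phi$, it leads to small reductions. Applied to $\phi'$, it turns a reduction into a circuit.

\begin{lemma}\label{lem:circuits}
The winning functions of a Streett specification with $k$ pairs have monotone circuits of size $O(k|E|^2)$. If $g$ has a circuit of size $c$, then the winning functions of $\phi_g$ have circuits of size $O(k|E|^2+c|E|)$, which are monotone if the circuit for $g$ is.
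\end{lemma}

\begin{proof}
For a set $Z$ of known rows, let $\St(Z)=\{s\mid (s,a)\in Z\text{ for some }a\}$. Call $Z$ \emph{closed} if every transition of $G$ in a row of $Z$ ends in $\St(Z)$. Write $s\leadsto_Z Y$ if a possibly empty path of such transitions leads from $s$ to $Y\subseteq S$. Given bits for $Z$ and $Y$, this relation is computed for all $s$ by $|S|$ repetitions of the update
\[
Y_s\gets Y_s\vee\bigvee_{a,s'}\big(Z_{s,a}\wedge x_{s,a,s'}\wedge Y_{s'}\big),
\]
which takes $O(|S||E|)$ monotone gates.

Let $\Psi(s,Z)$ be a predicate that is monotone in $Z$. Let $\core(\Psi)$ be the largest closed $Z$ such that $\Psi(s,Z)$ holds for all $s\in\St(Z)$. It is obtained from $Z_{s,a}=\bigvee_{s'}x_{s,a,s'}$ by $|S||A|$ repetitions of
\[
Z_{s,a}\gets Z_{s,a}\wedge\Psi(s,Z)\wedge\bigwedge_{s'}\Big(z_{s,a,s'}\vee\bigvee_{a'}Z_{s',a'}\Big).
\]
For a Streett specification, let $\Psi_1(s,Z)=\bigwedge_{i:\,s\in R_i}[s\leadsto_Z B_i]$. For $\phi_g$, let $B_i$ be the set of states where $b_i$ holds and $\Psi_1(s,Z)=g([s\leadsto_Z B_1],\ldots,[s\leadsto_Z B_k])$. In both cases, let $Y=\St(\core(\Psi_1))$ and $\Psi_2(s,Z)=[s\leadsto_Z Y]$. The two cores are computed within the stated size, and negations occur only in the circuit for $g$. It remains to show that $W_s(G)=1$ if and only if $s\in\St(\core(\Psi_2))$.

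From a state of $\St(\core(\Psi_2))$, uniform play of the rows of $\core(\Psi_2)$ reaches $Y$ almost surely. From there, uniform play of the rows of $\core(\Psi_1)$ almost surely enters a bottom strongly connected component $K$ and visits all its states infinitely often. A state of $K$ can reach $B_i$ in $\core(\Psi_1)$ exactly when $K$ meets $B_i$. So $\Psi_1$ guarantees that the specification holds.

Conversely, suppose $\pi$ wins $G$ from $s$. By Lemma~\ref{lem:standard}(iii), the rows used infinitely often almost surely form a closed, strongly connected set. This set satisfies $\Psi_1$ at each of its states, because the run satisfies the specification. So it lies in $\core(\Psi_1)$, and $\pi$ almost surely visits $Y$ infinitely often. The rows that $\pi$ uses with positive probability therefore form a closed set in which every state can reach $Y$. This set lies in $\core(\Psi_2)$ and contains a row at $s$.\qed
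\end{proof}

\section{Reductions from Circuits}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Suppose all winning functions of $\phi$ on $\Theta$ have monotone circuits of size at most $c$. Then for every $s_0$ there is a robust B\"uchi reduction for $(\Theta,s_0,\phi)$ of size $O(r|E|(c+|E|))$. It also satisfies $J^{\M}_\phi(f(\bar\pi))\geq J^{\bar\M}_{\phi'}(\bar\pi)$ for all $P$ and all positional $\bar\pi$. If the circuits are not monotone, the same holds for a reduction with resets.
\end{theorem}

The idea is to let the learner act freely in $\M$ until it claims that its position $t$ is winning. The claim is then audited in infinitely many rounds. Each round descends through the circuit for $W_t$ to an input, which asserts that some transition is possible or impossible, and tests this assertion on the simulator. Seeing the coins is of no use to a dishonest learner, since the assertions concern $P$, which it cannot change. Without resets, only rows from which the learner can return are safe to test. This is why the circuit has to be monotone in what is known.

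We give the construction with and without resets in parallel.

\subsection{Certificates}

We call the symbols $x_e$ and $z_e$ \emph{literals}, and identify a set $\Lambda$ of literals with its indicator vector. Let $\Gamma$ be the set of transitions of positive probability. In the construction with resets, we keep in $\Gamma$ only those whose source is reachable from $s_0$. The literal $x_e$ is \emph{true} if $e\in\Gamma$, and $z_e$ is \emph{true} if $e\notin\Gamma$. For a row $\rho$, let $K_\rho=\bigwedge_{e\in\rho}(x_e\vee z_e)$, and put
\[
G(\Lambda)=\{e\mid x_e\in\Lambda\text{ and }K_\rho(\Lambda)=1\text{ for the row $\rho$ of $e$}\}.
\]

\begin{lemma}\label{lem:cert}
For each position $t$ there is a monotone circuit $D_t$ over the literals, without constants and of size $O(c+|E|)$, such that the following hold for every $P$.
\begin{enumerate}
\item[(a)] If all literals of $\Lambda$ are true and $D_t(\Lambda)=1$, then $G(\Lambda)$ is part of $\M$ and $W_t(G(\Lambda))=1$.
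\item[(b)] Let $t$ be a reachable good position with end component $H$. Let $\Lambda^*$ be the set of true literals in the rows of $H$ or, with resets, the set of all true literals. Then $D_t(\Lambda^*)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Without resets, take the monotone circuit for $W_t$ and conjoin each input in row $\rho$ with $K_\rho$. Suppose all literals of $\Lambda$ are true. If $K_\rho(\Lambda)=1$, then $\Lambda$ contains exactly the true literals of $\rho$. If $K_\rho(\Lambda)=0$, then all modified inputs of $\rho$ are $0$. So $G(\Lambda)$ is part of $\M$, and the modified inputs equal $\enc(G(\Lambda))$. This proves (a). It also proves (b), since $G(\Lambda^*)=H$.

With resets, first express the $z$-bits of $\enc(G)$ in terms of its $x$-bits, using $O(|E|)$ gates. Push all negations to the inputs, which at most doubles the size. Rename each input $\neg x_e$ to $z_e$, and conjoin the output with all $K_\rho$. If $\Lambda$ consists of true literals and satisfies all $K_\rho$, then it is the set of all true literals. In this case $G(\Lambda)=\Gamma$ and $D_t(\Lambda)=W_t(\Gamma)$. This proves (a). It also proves (b), since all rows of $H$ are known in $\Gamma$.

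In both cases $D_t(\emptyset)=0$. So propagating constants either removes them or leaves the constant $0$, which we replace by $x_e\wedge z_e$ for any $e$.\qed
\end{proof}

\subsection{The Reduction}

The MDP $\bar\M$ has \emph{play states} $(s,\psi)$, which are the positions, and absorbing states $(s,\code{fail})$. It also has \emph{audit states} $(s,t,v)$, where $t$ is a position and the \emph{mode} $v$ is $\code{start}$, $\code{back}$ or a node of $D_t$. The map $\beta$ returns the first component, $\bar s_0=(s_0,\phi)$, and $\bar A=A\times\{0,1\}$. The size is $O(r|S|^2|A|(c+|E|))$, as required. The specification $\phi'$ asks for infinitely many visits to mode $\code{start}$.

To \emph{sample $a$} means to take one step of $\M$ with action $a$ and store the new state in the first component. All other moves are silent. Without resets, the action $(a,j)$ has the following effect.
\begin{description}
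\item[\rm Play state $(s,\psi)$:] If $j=0$, sample $a$ and replace $\psi$ by $L(s)^{-1}\psi$. If $j=1$, \emph{commit} at $t=(s,\psi)$ by moving to $(s,t,\code{back})$. From then on $t$ is fixed.
\item[\rm Mode $\code{back}$:] If $s$ is the state of $t$, move to $\code{start}$. Otherwise sample $a$.
\item[\rm Mode $\code{start}$:] Move to the output node of $D_t$.
\item[\rm OR gate:] Move to child $j$.
\item[\rm AND gate:] Move to a child chosen by a fair coin.
\item[\rm Literal $x_e$:] Sample $a$. If the transition taken is $e$, move to $\code{back}$.
\item[\rm Literal $z_e$:] Sample $a$. If the transition taken is $e$, move to $\code{fail}$. If it is another transition in the row of $e$, move to $\code{back}$.
\end{description}
The mode is unchanged in all cases not listed. With resets, we replace three of these rules.
\begin{description}
\item[\rm Mode $\code{back}$:] Reset and move to $\code{start}$.
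\item[\rm Literal $x_e$:] If $j=0$, proceed as above. If $j=1$, reset.
\item[\rm Literal $z_e$:] With probability $1/2$, move to $\code{back}$. Otherwise sample a uniformly random action, and move to $\code{fail}$ if the transition taken is $e$.
\end{description}
Each move is silent, or is one sample followed by a deterministic update, or is a fair mixture of the two. So the moves have the form required by Definition~\ref{def:red}.

A \emph{round} begins at a visit to $\code{start}$ and is \emph{completed} at the next one. After a commitment at $t$, all rounds begin in the same state of $\bar\M$. Let $\bar\pi$ be a deterministic policy and $h$ a finite run that ends at the beginning of a round. Let $\Lambda(\bar\pi,h)$ be the set of literals at which the descent through $D_t$ ends for some outcome of the coins. The descent is silent, so this set does not depend on $P$.

We now define $f(\bar\pi)$ for deterministic $\bar\pi$. It imitates $\bar\pi$ until $\bar\pi$ commits, say at $t$. The moves from there to the first visit to $\code{start}$ are silent and deterministic, so they determine a finite run $h$. The policy computes $\Lambda=\Lambda(\bar\pi,h)$. If $W_t(G(\Lambda))=1$, it continues with $\sigma_{G(\Lambda),t}$, and otherwise it plays a fixed action forever. The commitment is \emph{honest} if all literals of $\Lambda$ are true.

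A general policy $\bar\pi$ is equivalent to a random deterministic policy $\hat\pi$, obtained by drawing an action from $\bar\pi(h)$ independently for every finite run $h$. We let $f(\bar\pi)$ be the corresponding mixture of the policies $f(\hat\pi)$. After a finite run $\zeta$, it plays $a$ with the conditional probability that $f(\hat\pi)$ does so, given that $f(\hat\pi)$ chose the actions of $\zeta$. This probability does not involve $P$.

\subsection{Correctness}

Fix $P$. Let $p$ be its least positive entry, let $d$ be the largest size of a circuit $D_t$, and put $\eta=2^{-d}(p/(2|A|))^{|S|}$.

\begin{lemma}\label{lem:round}
Let $\bar\pi$ be deterministic, let $h$ end at the beginning of a round for $t$, and let $\Lambda=\Lambda(\bar\pi,h)$. Then $D_t(\Lambda)=1$. If $\Lambda$ contains a false literal, then, given $h$, the round is completed with probability at most $1-\eta$.
\end{lemma}

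\begin{proof}
The possible descents form a finite tree. It contains one child of each occurrence of an OR gate and both children of each occurrence of an AND gate, and its leaves lie in $\Lambda$. By induction from the leaves, all its nodes evaluate to $1$ on $\Lambda$.

Each literal of $\Lambda$ is reached with probability at least $2^{-d}$. A false literal $x_e$ is never left, since $e$ cannot be taken. Now consider a false literal $z_e$. Without resets, it is left only when the row of $e$ is sampled, and this leads to $\code{fail}$ with probability $P(e)\geq p$. With resets, the test begins in $s_0$, and some path of at most $|S|$ transitions of $\Gamma$ starts in $s_0$ and ends with $e$. The test follows this path with probability at least $(p/(2|A|))^{|S|}$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Write $\J^*=\J^*(\M,\phi)$. We first show that $\J^*(\bar\M,\phi')\geq\J^*$. Follow the policy of Lemma~\ref{lem:standard}(ii) and commit at the first good position $t$. Let $H$ and $\Lambda^*$ be as in Lemma~\ref{lem:cert}(b). At OR gates, choose a child that evaluates to $1$ on $\Lambda^*$. Then every descent ends in $\Lambda^*$.

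Without resets, play the rows of $H$ uniformly at random at literals and in mode $\code{back}$. The simulator stays in $H$, and any given transition of $H$ is eventually taken. A literal $x_e\in\Lambda^*$ has $e\in H$. A literal $z_e\in\Lambda^*$ has $P(e)=0$ and lies in a row of $H$. So the test is passed and the state of $t$ is reached again, almost surely. With resets, a true literal $z_e$ is passed almost surely, and so is a true literal $x_e$ under uniformly random actions $(a,j)$. In both cases every round is completed almost surely, which proves the inequality.

Now let $\bar\pi$ be any policy. Call a position $(s,\psi)$ \emph{winning} if $\psi$ can be satisfied almost surely from $s$ in $\M$. By Lemmas~\ref{lem:cert}(a) and~\ref{lem:round}, honest commitments occur only at winning positions. Let $\theta$ be the probability of an honest commitment, and let $\theta'$ be the probability of a dishonest commitment at a winning position. We claim that
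\begin{equation}\label{eq:three}
J^{\M}_\phi(f(\bar\pi))\geq\theta,\qquad \theta+\theta'\leq\J^*,\qquad J^{\bar\M}_{\phi'}(\bar\pi)\leq\theta+(1-\eta)\theta'.
\end{equation}
By averaging over $\hat\pi$, it suffices to prove this for deterministic $\bar\pi$. The first inequality holds because, after an honest commitment, $\sigma_{G(\Lambda),t}$ satisfies the residual almost surely. The second holds because a policy of $\M$ can imitate $\bar\pi$ until it commits and then play optimally. For the third, suppose $\bar\pi$ commits at a position that is not winning. By Lemmas~\ref{lem:cert}(a) and~\ref{lem:round}, the set $\Lambda$ of every round then contains a false literal. So $m$ rounds are completed with probability at most $(1-\eta)^m$, and $\phi'$ holds with probability $0$. After a dishonest commitment at a winning position, the first round is completed with probability at most $1-\eta$. Runs without a commitment violate $\phi'$. This proves~\eqref{eq:three}.

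By~\eqref{eq:three} we have $J^{\bar\M}_{\phi'}(\bar\pi)\leq\J^*$, so the reduction is value preserving. Moreover,
\[
\J^*-J^{\bar\M}_{\phi'}(\bar\pi)\geq(\J^*-\theta)-(1-\eta)\theta'\geq\eta(\J^*-\theta)\geq\eta\big(\J^*-J^{\M}_\phi(f(\bar\pi))\big).
\]
Hence the reduction is robust, with $\varepsilon'=\eta\varepsilon$.

Finally, let $\bar\pi$ be positional. Each round for $t$ is then completed with the same probability, independently of the past. If this probability is below $1$, commitments at $t$ contribute nothing to $J^{\bar\M}_{\phi'}(\bar\pi)$. If it equals $1$, they are almost surely honest by Lemma~\ref{lem:round}. Therefore $J^{\bar\M}_{\phi'}(\bar\pi)\leq\theta\leq J^{\M}_\phi(f(\bar\pi))$.\qed
\end{proof}

\section{Circuits from Reductions}\label{sec:lower}

The converse needs no assumption on $f$. It also allows any Streett specification as the target, which includes B\"uchi and parity specifications. Given a state $\bot$, we call a partial graph \emph{$\bot$-free} if $\bot$ does not occur in it.

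\begin{theorem}\label{thm:lower}
Let $\bot\neq s_0$ be a state of $\Theta$ whose label is dead for $\phi$. Suppose $(\Theta,s_0,\phi)$ has a value preserving reduction of size $N$, possibly with resets, in which $\phi'$ is a Streett specification with $\bar k$ pairs. Then a circuit of size $O(\bar kN^4+N^2|A|+|E|)$ computes $W_{(s_0,\phi)}$ on all $\bot$-free graphs. If the reduction has no resets, the circuit can be taken to be monotone.
\end{theorem}

The main point is monotonicity. We represent an unknown row by an action that may crash into $\bot$. A reduction could try to detect such a row by provoking a crash. But the same crash also occurs in an MDP of value $0$, and without resets nothing more can be observed afterwards. So a value preserving reduction has to count it as a loss.

\begin{proof}
For a $\bot$-free graph $G$, define $P_G$ as follows. A known row is uniform on its transitions in $G$. The state $\bot$ is absorbing. Every other row is uniform on $S$. Let $\M_G$ be this MDP and $\bar\M_G$ its image under the reduction. A policy of value $1$ in $\M_G$ almost surely avoids $\bot$, and hence all unknown rows. In $\M_\emptyset$, every policy reaches $\bot$ almost surely. Since optimal policies exist, value preservation gives
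\begin{equation}\label{eq:qual}
W_{(s_0,\phi)}(G)=1\iff\J^*(\bar\M_G,\phi')=1,\qquad\text{and}\qquad\J^*(\bar\M_\emptyset,\phi')=0.
\end{equation}
Let $\bar W$ be the winning function of $\phi'$ at $\bar s_0$. The new frame has at most $N^2$ transitions, so $\bar W$ has a monotone circuit of size $O(\bar kN^4)$ by Lemma~\ref{lem:circuits}.

By~\eqref{eq:prob}, the encoding of the support of $\bar P_G$ can be computed from $\enc(G)$ with $O(|E|+N^2|A|)$ gates, negations included. Applying $\bar W$ and using~\eqref{eq:qual} proves the first claim.

Now suppose there are no resets. We show that every state $\bar s\in\beta^{-1}(\bot)$ that is reachable in $\bar\M_G$ has value $0$ there. The support of $P_G$ is contained in that of $P_\emptyset$, so by~\eqref{eq:prob} the state $\bar s$ is also reachable in $\bar\M_\emptyset$. Since $\phi'$ is prefix independent, \eqref{eq:qual} shows that $\bar s$ has value $0$ in $\bar\M_\emptyset$. Without resets, the set $\beta^{-1}(\bot)$ cannot be left, and the transition probabilities inside it do not depend on $G$. So $\bar s$ has value $0$ in $\bar\M_G$ as well.

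Say that a row $(\bar s,\bar a)$ \emph{calls} the row $(\beta(\bar s),a)$ if $\sum_{\bar s'}q_1(\bar s,\bar a,\bar s')<1$ and $\alpha(\bar s,\bar a)(a)>0$. Call $(\bar s,\bar a)$ \emph{safe} if $\beta(\bar s)\neq\bot$ and all rows that it calls are known in $G$. Let $\bar G$ be the support of $\bar P_G$ restricted to safe rows. By~\eqref{eq:norm} and~\eqref{eq:prob}, a row that is not safe leads to $\beta^{-1}(\bot)$ with positive probability. So a policy of value $1$ in $\bar\M_G$ almost surely uses only safe rows. Since $\bar G$ is part of $\bar\M_G$, we obtain
\begin{equation}\label{eq:same}
W_{(s_0,\phi)}(G)=\bar W(\bar G).
\end{equation}

It remains to compute $\enc(\bar G)$ monotonically. The row $(\bar s,\bar a)$ is safe if and only if the bit
\[
\kappa=[\beta(\bar s)\neq\bot]\wedge\bigwedge_{\rho\text{ called by }(\bar s,\bar a)}\ \bigvee_{e\in\rho}x_e
\]
equals $1$. For $\bar e=(\bar s,\bar a,\bar s')$, let $T$ be the set of transitions $(\beta(\bar s),a,\beta(\bar s'))$ with $\alpha(\bar s,\bar a)(a)\,q_2(\bar s,\bar a,a,\bar s')>0$. By~\eqref{eq:norm}, they all lie in called rows. Hence, by~\eqref{eq:prob},
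\[
x_{\bar e}=\kappa\wedge\Big([q_1(\bar e)>0]\vee\bigvee_{e\in T}x_e\Big),\qquad
z_{\bar e}=\kappa\wedge[q_1(\bar e)=0]\wedge\bigwedge_{e\in T}z_e.
\]
The terms in square brackets do not depend on $G$. These formulas take $O(|E|+N^2|A|)$ monotone gates in total.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Since $|E|\leq n^3$, Theorem~\ref{thm:upper} gives the first bound, by a robust reduction. For the second, take a frame with at most $n$ states and actions and a position $t=(s,u^{-1}\phi)$. We may assume that $|u|<r$. Add a state $\bot$ with a dead label, and add $|u|$ states labeled by the letters of $u$. Let $s_0$ be the first of these, or $s$ if $u$ is empty. Extend each partial graph $G$ of the old frame to a $\bot$-free graph $G'$ by adding a deterministic path through the $|u|$ new states to $s$. Then $W_t(G)=W_{(s_0,\phi)}(G')$. Each new bit of $\enc(G')$ is a constant or the disjunction of the $x$-bits of a row. Now apply Theorem~\ref{thm:lower} with $\bar k=1$ to the new frame, which has at most $n+r$ states. Both arguments apply with and without resets.\qed
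\end{proof}

\begin{remark}\label{rem:avg}
The proof of Theorem~\ref{thm:lower} uses value preservation only through~\eqref{eq:qual}. It therefore also applies to value preserving reductions to limit-average rewards in $[0,1]$, such as that of~\cite{le2024}. Indeed, record in one extra bit whether the last reward was below $1$, and let $\phi'$ say that this happens finitely often. This is a Streett specification with one pair. It has value $1$ exactly when the optimal average reward is $1$, as one sees from the recurrent classes of an optimal positional policy. It has value $0$ when the optimal average reward is $0$.
\end{remark}

A reduction that preserves optimal policies need not preserve values, and could leave part of the computation to $f$. Our lower bound does not cover such reductions.

\begin{open}
Which complexity measure determines the size of reductions that are only required to map optimal policies to optimal policies?
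\end{open}

\section{Coins and Resets}\label{sec:apps}

All lower bounds in this section use one family of frames. Let $\phi$ depend only on the set of propositions that hold infinitely often, and say that $Y\subseteq\prop$ \emph{satisfies} $\phi$ if $\phi$ holds when this set is $Y$. Assume that $\emptyset$ does not satisfy $\phi$, so that the letter $\emptyset$ is dead. The frame $\Theta_\prop$ has states $\prop\cup\{s_0,\bot\}$ and actions $\prop$, with $L(b)=\{b\}$ and $L(s_0)=L(\bot)=\emptyset$. Given $I\subseteq\prop$, define a monotone function of $X\subseteq I$ by
\[
g_{\phi,I}(X)=1\iff\text{some }Y\subseteq X\cup(\prop\setminus I)\text{ satisfies }\phi.
\]

\begin{lemma}\label{lem:select}
Suppose $(\Theta_\prop,s_0,\phi)$ has a B\"uchi reduction of size $N$, possibly with resets. Then $g_{\phi,I}$ has a circuit of size $O((N+|\prop|)^4)$, which is monotone if there are no resets. If there are no resets and the reduction is coin-free, then $g_{\phi,I}$ has a monotone circuit of depth $O(\log^2N)$.
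\end{lemma}

\begin{proof}
Let $G_X=\{(s,b,b)\mid s\neq\bot,\ b\in X\cup(\prop\setminus I)\}$. In $G_X$, the sets of states that a policy can visit infinitely often are the nonempty subsets of $X\cup(\prop\setminus I)$. So $W_{s_0}(G_X)=g_{\phi,I}(X)$. Every bit of $\enc(G_X)$ is a constant or a variable $[b\in X]$, and the size bound follows from Theorem~\ref{thm:lower}.

In a coin-free reduction, each row $(\bar s,\bar a)$ with $\beta(\bar s)\neq\bot$ is either silent with one successor, or calls exactly one row $(s,b)$. If the latter is known, its outcome is $b$, and $q_2$ selects one successor. So $\bar G_X$ is an ordinary directed graph with at most $N$ vertices and $N$ potential edges. Each edge is present always, or exactly when one variable is $1$. By~\eqref{eq:same}, $g_{\phi,I}(X)=1$ if and only if some accepting vertex is reachable from $\bar s_0$ and lies on a cycle. Repeated Boolean squaring of the adjacency matrix decides this in monotone depth $O(\log^2N)$.\qed
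\end{proof}

\subsection{Streett Specifications}

\begin{theorem}\label{thm:streett}
\begin{enumerate}
\item[(i)] Let $\phi$ be accepted by a deterministic Streett automaton with state set $Q$ and $k$ pairs. On every frame, $\phi$ has a robust B\"uchi reduction of size $O(k|S|^6|Q|^6|A|^3)$.
\item[(ii)] For infinitely many $k$, there are a Streett specification with $O(k)$ pairs and a frame with $O(k)$ states and actions on which every coin-free B\"uchi reduction has size $2^{k^{\Omega(1)}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), the product of $\M$ with the automaton is an MDP on $S\times Q$ with a Streett specification, and it has the same optimal value as $\M$. Apply Lemma~\ref{lem:circuits} and Theorem~\ref{thm:upper} to its frame, with $r=1$. A step of the product is a step of $\M$ followed by a deterministic update, and a policy of the product is executed in $\M$ by tracking the automaton. So the result is also a reduction for $\M$.

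For (ii), Raz and McKenzie~\cite{raz1999} give monotone functions $g$ of $m$ variables that have monotone circuits of size $k=m^{O(1)}$ but require monotone depth $m^{\Omega(1)}$. Take such a circuit without constants. Let $\prop$ be its set of nodes and $I$ its set of inputs. Let $\phi$ be the conjunction of
\begin{itemize}
\item $\GF o$ for the output node $o$,
\item $\GF v\to\GF u$ and $\GF v\to\GF w$ for each gate $v=u\wedge w$, and
\item $\GF v\to\GF(u\vee w)$ for each gate $v=u\vee w$.
\end{itemize}
If $Y\subseteq X\cup(\prop\setminus I)$ satisfies $\phi$, then by induction every node of $Y$ evaluates to $1$ on $X$, so $g(X)=1$. If $g(X)=1$, then the set of nodes that evaluate to $1$ satisfies $\phi$. Thus $g_{\phi,I}=g$, and Lemma~\ref{lem:select} gives $\log^2N\geq m^{\Omega(1)}=k^{\Omega(1)}$.\qed
\end{proof}

Part (i) also yields rewards. Hahn et al.~\cite{hahn2019} modify an MDP with a B\"uchi specification so that each accepting step leads to a sink with probability $1-\lambda$. They prove that there is a $\lambda_0<1$, depending on the MDP, such that for $\lambda>\lambda_0$ every policy that maximizes the probability of reaching the sink is optimal for the B\"uchi specification. Apply this to $\bar\M$, with one copy of the sink for each state of $\M$, and pay reward $1$ in the sink and $0$ elsewhere. We obtain the guarantee of~\cite[Theorem~5]{alur2022} at polynomial size.

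\begin{corollary}
There is a family $\{\mathcal{F}_\lambda\}_{0<\lambda<1}$ of reductions from deterministic Streett automata to limit-average rewards, of size polynomial in $|S|$, $|A|$, $|Q|$ and $k$, such that for each MDP and automaton, $\mathcal{F}_\lambda$ maps optimal policies to optimal policies whenever $\lambda$ is close enough to $1$.
\end{corollary}

\subsection{Recurrence Specifications}

For recurrence specifications, the relevant circuits are those for $g$ itself. This separates the two versions of Definition~\ref{def:red}.

\begin{theorem}\label{thm:rec}
\begin{enumerate}
\item[(i)] Let $g$ have $k$ variables and monotone circuit complexity $c$. On every frame, $\phi_g$ has a robust B\"uchi reduction of size $O(k|E|^3+c|E|^2)$. On $\Theta_\prop$, where $\prop=\{b_1,\ldots,b_k\}$, the size $N$ of every B\"uchi reduction satisfies $N+k=\Omega(c^{1/4})$.
\item[(ii)] For infinitely many $k$, some recurrence specification over $k$ propositions has robust B\"uchi reductions with resets of size $(k|E|)^{O(1)}$ on all frames, whereas on $\Theta_\prop$ every B\"uchi reduction without resets has size $2^{k^{\Omega(1)}}$.
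\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound in (i) follows from Lemma~\ref{lem:circuits} and Theorem~\ref{thm:upper}. The lower bound follows from Lemma~\ref{lem:select}, since $g_{\phi_g,\prop}=g$. For (ii), Tardos~\cite{tardos1988} gives monotone functions of $k$ variables that have circuits of size $k^{O(1)}$ and monotone circuit complexity $2^{k^{\Omega(1)}}$. Apply the lower bound in (i), and apply Lemma~\ref{lem:circuits} and Theorem~\ref{thm:upper} to the small circuits.\qed
\end{proof}

\subsection{Fairness Formulas}

\begin{theorem}\label{thm:fair}
\begin{enumerate}
\item[(i)] There are fairness formulas $\phi$ of unbounded length for which every B\"uchi reduction on $\Theta_\prop$ has size $2^{|\phi|^{\Omega(1)}}$.
\item[(ii)] Fairness formulas have B\"uchi reductions with resets of size $(|\phi||E|)^{O(1)}$ if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.
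\end{enumerate}
\end{theorem}

\begin{proof}
Let $2\leq j\leq m$. Let $I$ contain a proposition $b_{\{u,v\}}$ for each edge of the complete graph on $m$ vertices. Let $\prop$ contain in addition a proposition $y_{i,v}$ for each $1\leq i\leq j$ and each vertex $v$. Reading $\GF b_{\{v,v\}}$ as false, put
\[
\phi=\bigwedge_i\bigvee_v\GF y_{i,v}\ \wedge\ \bigwedge_{i<i'}\bigwedge_{u,v}\big(\GF y_{i,u}\wedge\GF y_{i',v}\to\GF b_{\{u,v\}}\big).
\]
This formula has length $O(m^4)$, and $g_{\phi,I}(X)=1$ exactly when the graph $X$ has a clique of size $j$. For a suitable $j=j(m)$, Alon and Boppana~\cite{alon1987} show that this function has monotone circuit complexity $2^{\Omega((m/\log m)^{1/3})}$. So Lemma~\ref{lem:select} proves (i). The same lemma turns polynomial-size reductions with resets into polynomial-size circuits for the clique problem, which proves one direction of (ii).

For the other direction, we show that deciding $W_s(G)=1$, given $\phi$, $\Theta$, $s$ and $G$, is in NP. Consider the end components that consist of whole rows of $G$ and whose labels together satisfy $\phi$. By Lemma~\ref{lem:standard}(iii), $W_s(G)=1$ if and only if their states can be reached almost surely from $s$ using known rows. At most $|S|$ of them cover all these states. So we can guess at most $|S|$ such end components and check almost-sure reachability in polynomial time, as in Lemma~\ref{lem:circuits}. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, the winning functions therefore have polynomial-size circuits, and Theorem~\ref{thm:upper} applies.\qed
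\end{proof}

The specifications in our lower bounds all have one residual. A general LTL formula can have doubly exponentially many, and the bounds in Theorem~\ref{thm:main} can then be far apart.

\begin{open}
For which specifications is the factor $r$ in Theorem~\ref{thm:upper} necessary?
\end{open}

\section{Concluding Remarks}

We have shown that, up to polynomials and the number of residuals, the size of a value preserving reduction is a circuit complexity. An automaton has to remember enough of a run to decide whether the run satisfies the specification. A sampling-based reduction only has to check a proof that the specification can be satisfied, and coins let it check one branch of the proof at a time. Resets let it also use facts about actions from which there is no return, and this has the power of negation. Coins make Streett specifications polynomial, and resets give a further exponential saving for recurrence specifications.

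These results concern the size of the task that is handed to the learner. We have not optimized the exponents, and the constant $\eta$ in the robustness guarantee for non-positional policies can be very small. Nor do the results bound the number of samples, since B\"uchi tasks have no PAC guarantees that are independent of $P$~\cite{alur2022,yang2022}. It remains to be seen whether reductions of this kind can be made small enough to speed up learning in practice.

\end{document}
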